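# Undoing Berkson's Paradox: Separating Additive-Score Selection from a Hidden Common Cause in Multimodal Cohorts

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal datasets of people often describe a cohort that has already been selected, such as celebrities or professional athletes. Dependence between modalities may then come from a hidden common cause, from causal links, or from the selection itself. We give nonparametric conditions under which the effect of selection can be removed using the cohort alone. Each modality may be seen only through three noisy repetitions of an unknown, regular, injective channel. The selection probability is an unknown smooth positive function of unknown scores. We assume that the scores add across modalities and have full range. We also assume that each modality can change its score without changing what it reveals about the others in the population.

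The analysis has two levels. First, suppose that the modalities read by the selection are injective for the hidden cause. Then selection is always detectable if and only if these modalities cannot be covered by two cliques of direct links. Without links, three modalities suffice and two do not. Second, under the same condition, and if the selection function has no Gaussian direction, one cohort determines the population up to an exponential tilt that preserves all cross-modal interactions. For threshold selection with light-tailed noise, it determines the population and the selection rate exactly. With at least three modalities, two cohorts under log-concave, non-Gaussian selection on jointly full-rank scores determine any positive continuous population density. All results concern identifiability from exact distributions.

## 1 Introduction

Causal representation learning (CRL) seeks the latent variables behind images, text and other observations, together with their causal relations. The PersonaX paper (Li et al., 2025) applies it to faces and trait descriptions of celebrities and athletes. Its model has modality-specific latents, a shared hidden cause, and several measurements per modality. Its long-term aim is to find causal patterns that hold across populations.

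Nobody enters such a dataset at random. If looks and temperament both help a person become famous, they can be dependent among the famous while being independent in the population (Berkson, 1946). A model without selection must attribute this dependence to a shared cause or a causal edge. Li et al. restrict their conclusions to their cohorts and name selection bias as a topic for further work. We ask whether the cohort itself can reveal what selection did to it.

**Related Work.** Graphical assumptions alone do not allow a joint distribution to be recovered when selection depends on its variables (Bareinboim et al., 2014). Positive results therefore add information, such as data on unselected units (Heckman, 1979), a Gaussian population (Kontonis et al., 2019), marginal constraints on discrete variables (Evans & Didelez, 2015), or functional models for observed variables (Zhang et al., 2016; Qiu et al., 2026). Selection has been separated from confounding by using perturbations (Luo et al., 2025) or mechanism shifts (Nanavati et al., 2026). The closest work on latent variables in a single selected population is by Dai et al. (2025), who treat linear Gaussian models. Multimodal CRL allows nonlinear mixing (Yao et al., 2024; Sun et al., 2025), but its guarantees concern the population that was sampled. To our knowledge, no earlier result recovers an unselected population from one cohort when the hidden cause, the selection rule and the measurement process are all nonparametric. App. A1 credits the ideas used in the proofs.

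We make two contributions. (i) We prove a sign inequality for injective common-cause models and obtain an exact graphical criterion for detecting additive-score selection (Theorem 1). (ii) Under the assumptions of §2, we show that the cohort density splits into a population part and a selection part, uniquely up to a tilt (Theorem 2). The tilt disappears under light-tailed thresholds (Theorem 3). Under further conditions on the selection rules, a second cohort replaces all structural assumptions on the population (Theorem 4).

## 2 Multimodal Cohorts

### 2.1 Causal Model Formulation

**Data-generating processes.** There are $M$ modalities with latent vectors $z=(z_1,\dots,z_M)$, where $z_m\in\mathbb R^{d_m}$. A hidden cause $s$ lies in an arbitrary $\sigma$-finite measure space with measure $\mu$. In the population, $(z,s)$ has density $K(z,s)$, so $z$ has density

$$q(z)=\int K(z,s)\,d\mu(s).\tag{1}$$

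In a structural causal model, $K$ is the product of the mechanism densities. Edges within and between modalities are allowed.

Selection has finitely many stages, possibly none. Stage $b$ reads a set $I_b$ of modalities and computes a score

$$t_b=\sum_{m\in I_b}\varphi_{b,m}(z_m)\in\mathbb R^{k_b}.$$

It passes the subject with probability $w_b(t_b)$, using independent randomness.

Stack the scores as $t=\Phi(z)=\sum_m\varphi_m(z_m)\in\mathbb R^k$. Let $E_b\subset\mathbb R^k$ be the coordinate block of stage $b$. Then $\varphi_m$ takes values in $V_m=\bigoplus_{b:\,m\in I_b}E_b$. Write $w(t)=\prod_b w_b(t_b)$ and $g=\log w$. The cohort has density

$$p(z)=q(z)\,w(\Phi(z))/\alpha,\tag{2}$$

where $\alpha$ is the selection rate.

For each cohort member we observe three Euclidean measurements of each modality. Given $z$, all measurements are independent, and those of modality $m$ have law $\kappa_m(\cdot\mid z_m)$. All these functions, and the dimensions $d_m$ and $k$, are unknown.

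**Definition of Identifiability.** Two models *match* if their cohorts have the same law of measurements. A quantity is identified if it agrees in all matching models that satisfy the stated assumptions. Hats mark the second model.

Lemma 1 in App. A2 shows that matching models are related by diffeomorphisms of the individual modalities. We always use these to write the second model in the coordinates of the first, so that $\hat p=p$ and $\hat\kappa_m=\kappa_m$. Thus $\hat q=q$ implies that the measurements also have the same law in the two unselected populations.

### 2.2 Assumptions

For $v\in\mathbb R^{d_m}$, let $\partial_v$ denote the derivative along $v$ in modality $m$. We use three notions.

- Modalities $m\ne l$ are **unlinked** if $\nabla_{z_m}\nabla_{z_l}\log K\equiv0$. This says that they are independent given $s$ and the remaining modalities.
- Modality $j$ is **injective** if the following holds for every fixed $z_{-j}$. Whenever $\int\psi(s)K(z,s)\,d\mu(s)$ converges absolutely and vanishes for all $z_j$, we have $\psi=0$ almost everywhere.
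- A vector $v$ is **private** for a function $f$ at $z_m$ if $\partial_vf(z)$ does not depend on $z_{-m}$. For $f=\log q$, moving along $v$ leaves the conditional law of the other modalities unchanged to first order.

The assumptions are as follows.

**A1 (Well-Posed Probability).** $K$ is positive and smooth in $z$. Locally in $z$, it and its $z$-derivatives up to order two are dominated by a $\mu$-integrable function. The scores and the functions $w_b:\mathbb R^{k_b}\to(0,1]$ are smooth.

**A2 (Regular Measurements).** The operator $\psi\mapsto\int\kappa_m(\cdot\mid z_m)\psi(z_m)\,dz_m$ is injective on $L^1$. The map $z_m\mapsto\kappa_m(\cdot\mid z_m)$ is a homeomorphism onto a weakly closed set of probability measures. The functions $z_m\mapsto\int e\,d\kappa_m(\cdot\mid z_m)$, for $e\in C_c^\infty$, are smooth, and their gradients span $\mathbb R^{d_m}$ at every point.

**A3 (Private Variability).** Each $\varphi_m$ maps onto $V_m$. For $z_m$ in a dense set $D_m$, every $\tau\in V_m$ equals $d\varphi_m(z_m)v$ for some $v$ that is private for $\log q$ at $z_m$.

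**A4 (Odd Cycle in $I$).** The set $I$ contains a cycle of odd length at least three whose members are injective and whose consecutive members are unlinked.

**A5 (Non-Gaussian Selection).** The space of Gaussian directions,
$$\Gamma=\{\tau: D^3g(t)[\tau,\cdot,\cdot]=0\text{ for all }t\},$$
is zero. For $k=1$, this says that $\log w$ is not a polynomial of degree at most two.

**Discussions.** A2 holds for a proper smooth embedding followed by Gaussian noise. It also holds without noise, and then one measurement per modality is enough. Injectivity is a completeness condition of the kind used by Hu & Schennach (2008) and Li et al. (2025). A3 is an exclusion restriction whose location is unknown. The scores may depend on confounded features, provided that they also respond to private directions.

**Example.** Let $s$ have any law on a compact subset of $\mathbb R^r$, and take any directed acyclic graph on the modalities. Put $z_m=(a_m,u_m)$ with

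$$a_m=\zeta_m(s)+\eta_m(a_{\mathrm{Pa}(m)})+\epsilon_m,\qquad \varphi_m=u_m+\chi_m(a_m).$$

Here the $\epsilon_m$ are independent standard Gaussians, $\zeta_m$ is continuous and injective, and $\eta_m,\chi_m$ are smooth. Let $u_m\in V_m$ have any smooth positive density given $a_m$. Directions in $u_m$ are private, so A3 holds. Sinks of the graph are pairwise unlinked, and they are injective by uniqueness of Laplace transforms in $a_m$. Hence A4 holds in every set containing three sinks.

## 3 Analysis Level I: Detecting Selection from Cross-Modal Dependence

We first ask when a model without selection can imitate a selected cohort.

> **Theorem 1 (Detectability of Selection).** Let $\mathcal G$ be a graph on the modalities and let $|I|\ge2$. Consider the models without selection that satisfy A1, A2 and:
>
> i. *(Permitted Links)* Every linked pair is an edge of $\mathcal G$.
>
> ii. *(Injectivity)* Every modality in $I$ is injective.
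>
> If $I$ is not a union of two cliques of $\mathcal G$, none of these models matches a model that satisfies A1–A3 and has a stage with $I_b=I$ and nonconstant $w_b$.
>
> If $I$ is a union of two cliques, one of them does match such a model. The selected model can be taken to have independent modalities and probit selection.

**Discussions.** Suppose that a change in modality 1 and a change in modality 2 have the same effect on the conditional law of modality 3. In a common-cause model with no links, injectivity of modality 3 forces the two changes to carry the same evidence about $s$. Their interaction in the log-density is then a posterior variance, so it is nonnegative.

Under selection, two private changes that move the score equally also have the same effect on modality 3. Their interaction is a second derivative of $\log w$. This must be negative somewhere, because a nonconstant convex function cannot be bounded above.

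The latent analysis of Li et al. (2025) uses two modalities. In that case Theorem 1 shows that an injective shared cause can fit perfectly even though the population modalities are independent.

## 4 Analysis Level II: Recovering the Population from Selected Cohorts

We now allow hidden causes, direct links and selection in both models. Section 4.1 states what is identified, and §4.2 shows what fails when assumptions are removed. The proofs are in App. A2.

### 4.1 Identifiability Theory

> **Theorem 2 (Identifiability of the Selection Mechanism).** Fix a family $\mathcal I$ of sets of modalities. Suppose that two matching models each satisfy A1–A3 and:
>
> i. *(Odd Cycles)* Every stage reads a set in $\mathcal I$, and A4 holds in every set in $\mathcal I$.
>
> ii. *(Non-Gaussian Selection)* A5 holds.
>
> Then $\hat k=k$. There are an invertible matrix $C$, vectors $c_m,\lambda$ and a scalar $c$ such that
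> $$\varphi_m=C\hat\varphi_m+c_m,\qquad \hat w(\hat\Phi)=w(\Phi)\,e^{\lambda\cdot\Phi+c},\qquad \hat q\ \propto\ q\prod_m e^{-\lambda\cdot\varphi_m}.$$

**Discussions.** The tilt is a product over modalities, so every cross-modal derivative of $\log q$ is identified. In particular, the cohort determines whether the modalities are independent in the population. It also determines which pairs are independent given the other modalities. We do not need to identify $s$, and we do not claim to.

Three choices of $\mathcal I$ are natural:

- If every stage reads all modalities, take $\mathcal I=\{\{1,\dots,M\}\}$. The links are then unknown, and the two models may have different odd cycles.
- If there are no links and all modalities are injective, take all sets of size at least three. The inputs of the stages are then unknown.
- If the links lie in a known graph and all modalities are injective, take all sets that are not unions of two cliques.

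> **Theorem 3 (Identifiability of the Population).** Suppose that two matching models each satisfy A1–A3, condition i of Theorem 2, and:
>
> i. *(Thresholds)* $w(t)=\Pr(\xi_i\le t_i\text{ for all }i)$ for a random vector $\xi$ of unknown law.
>
> ii. *(Light Tails)* For each $i$, $r^{-1}\log\Pr(\xi_i\le-r)\to-\infty$ as $r\to\infty$.
>
> Then $\hat q=q$, $\hat w(\hat\Phi)=w(\Phi)$ and $\hat\alpha=\alpha$. Moreover, $\varphi_m=C\hat\varphi_m+c_m$, where $C$ is a permutation matrix times a positive diagonal matrix.

**Discussions.** The thresholds may be Gaussian, and they may be correlated within a stage. A5 holds automatically. Although no rejected subject is observed, the cohort determines the population law and the fraction that was rejected. Anything identifiable from unselected data is therefore identifiable from the cohort.

Selection also yields component-wise identifiability. Each modality's contribution to each selection criterion is recovered up to scale and shift, with one common ordering of the criteria.

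> **Theorem 4 (Identifiability from Two Cohorts).** Let $M\ge3$, and let $q$ be any positive continuous density. Two cohorts are selected from $q$ and measured through the same channels, which satisfy A2. Cohort $a\in\{1,2\}$ has one stage, which reads all modalities. Assume:
>
> i. *(Log-Concave Selection)* Each $w^{(a)}:\mathbb R^{k_a}\to(0,1]$ is smooth, log-concave and satisfies A5.
>
> ii. *(Distinct Criteria)* Each $\varphi^{(a)}_m$ is smooth and onto $\mathbb R^{k_a}$. The map $(\varphi^{(1)}_m,\varphi^{(2)}_m)$ has Jacobian rank $k_1+k_2$ on a dense set.
>
> If two such models match in both cohorts, then $\hat q=q$.

**Discussions.** Here the confounding and the causal edges in the population are arbitrary. Two leagues that recruit from one population on different criteria can thus correct each other's bias, even though neither criterion is known.

### 4.2 Role of the Assumptions

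> **Proposition 1.** The conclusion of Theorem 2 can fail for $M=3$, with no links, if any one of the following requirements is removed: (a) injectivity in A4; (b) private directions in A3; (c) full range in A3; (d) A5. In addition, (e) the conclusion of Theorem 3 can fail without light tails.

## 5 Discussions and Conclusion

**Discussions.** (*i*) *Scope of the selection model.* Selection must have positive probability everywhere and act through additive scores. A filter on one modality alone, or on $s$ alone, is absorbed into $K$ and is not undone by the single-cohort results. (*ii*) *Exact distributions.* We give no finite-sample guarantee. Theorem 3 relies on the tails of the selection function, which may be hard to estimate. We do not claim that the PersonaX cohorts satisfy our assumptions.

**Conclusion.** Injective common causes obey a sign inequality that additive-score selection with private variability violates, provided the modalities contain an odd cycle of unlinked pairs. Under the assumptions of §2, this separates selection from the other sources of dependence in a single cohort. For light-tailed thresholds, it recovers the unselected population exactly.

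# Appendix

## A1 Details about Related Work

Kruis & Maris (2016) show that common-cause and selection explanations can coincide in Ising models. Counterexample (c) below is of this kind. Holland & Rosenbaum (1986) derive positive-dependence constraints for monotone one-dimensional latent models. Our inequality uses injectivity in place of monotonicity and dimension.

Odd cycles in the complement of a graph govern identification of Gaussian one-factor models with correlated residuals (Stanghellini, 1997; Vicard, 2000). Using completeness to transfer an identity to a hidden variable is standard in proximal inference (Miao et al., 2018). Mixed derivatives of log-densities go back to Lin (1997); see Z. Li et al. (2026) for recent Hessian constraints on latent structure.

The commutation argument in Lemma 3 is the classical one for the center of a cubic form (Harrison, 1975). The last step of Theorem 3 is a form of identification at infinity (Heckman, 1990). Gilbert et al. (1999) study recovery from several biased samples with parametric weights.

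Lemma 1 is a preliminary in the tradition of Hu & Schennach (2008), Vandermeulen & Scott (2019) and Theorem 1 of Li et al. (2025). We assume identically distributed repetitions and prove it directly, without using those results.

## A2 Theorems and Proofs

Lemma 1 removes the measurement noise. Lemma 2 is the sign inequality, which gives Theorem 1. Lemma 3 is the uniqueness argument behind Theorems 2–4.

### A2.1 Removing the Measurement Noise

**Lemma 1 (Alignment).** *Suppose that two matching models have positive continuous cohort densities and satisfy A2. Then there are diffeomorphisms $h_m$, determined by the channels alone, such that $\kappa_m(\cdot\mid z_m)=\hat\kappa_m(\cdot\mid h_m(z_m))$. The map $(h_1,\dots,h_M)$ carries $p$ to $\hat p$.*

*Proof.* Let $\mathcal D$ be the span of $C_c^\infty$ and the constants, and put $A_me(z_m)=\int e\,d\kappa_m(\cdot\mid z_m)$. Write $p_m$ for the cohort marginal. If $\psi\in L^2(p_m)$ is orthogonal to $A_m\mathcal D$, the channel annihilates $\psi p_m\in L^1$, so $\psi=0$. Thus $A_m\mathcal D$ is dense, and likewise $\hat A_m\mathcal D$.

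The laws of two repetitions agree, so $A_me\mapsto\hat A_me$ preserves inner products. It extends to a unitary map $U_m:L^2(p_m)\to L^2(\hat p_m)$ with $U_m1=1$. The laws of three repetitions give

$$\langle A_me\cdot A_me',\,A_me''\rangle=\langle\hat A_me\cdot\hat A_me',\,\hat A_me''\rangle.$$

Since $A_me$ and $\hat A_me$ are bounded, density yields $U_m(A_me\cdot\psi)=\hat A_me\cdot U_m\psi$ for all $\psi$. Hence $U_m\prod_iA_me_i=\prod_i\hat A_me_i$ for every finite product.

Taking one measurement from each modality gives

$$\mathbb E_p\prod_m\psi_m=\mathbb E_{\hat p}\prod_mU_m\psi_m\qquad(\psi_m\in A_m\mathcal D).$$

Extend this identity, one modality at a time, to $\psi_m$ that are finite products as above. At each step the other factors and their images are bounded, so both sides are $L^2$-continuous in the factor being replaced. Thus all mixed moments of the bounded variables $A_me(z_m)$ agree in the two models. The tuples of random measures $(\kappa_m(\cdot\mid z_m))_m$ therefore have the same law.

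By A2 and positivity, the support of the $m$-th marginal of this law is the image of $\kappa_m$. The two images coincide, so $h_m=\hat\kappa_m^{-1}\circ\kappa_m$ is a homeomorphism, and $(h_m)_m$ carries $p$ to $\hat p$. Finally, $(\hat A_me)\circ h_m=A_me$, and the functions $\hat A_me$ supply local coordinates. Hence $h_m$ is smooth, and by symmetry so is its inverse. ∎

Pulling back the second model introduces the factor $\prod_m|\det dh_m|$, whose logarithm is a sum of one-modality terms. Links, injectivity, private directions and A1–A5 are therefore preserved.

### A2.2 Proof of Theorem 1

Let $f$ be a $C^2$ function of $z$. Call vectors $(v_m)_{m\in I}$ **interchangeable** for $f$ at $z$ if, for all distinct $i,j,l\in I$, the difference $\partial_{v_i}f-\partial_{v_l}f$ stays constant when $z_j$ alone is varied. Call $f$ **positive on $I$** if every interchangeable family, at every $z$, satisfies $\partial_{v_i}\partial_{v_j}f(z)\ge0$ for some $i\ne j$ in $I$.

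**Lemma 2 (Sign Inequality).** *If A1 holds and A4 holds in $I$, then $\log q$ is positive on $I$.*

*Proof.* Fix $z$ and an interchangeable family, and put $\theta_m(s)=\partial_{v_m}\log K(z,s)$. By A1,

$$\partial_{v_m}\log q(z)=\mathbb E[\theta_m\mid z],$$

with absolute convergence.

Let $i,j,l$ be consecutive on the odd cycle. Since $j$ is unlinked to $i$ and $l$, the function $\theta_i-\theta_l$ does not change with $z_j$. By interchangeability, its conditional mean equals one constant $c$ for all $z_j$. Injectivity of $j$ gives $\theta_i-\theta_l=c$ almost everywhere.

Steps of length two visit every vertex of an odd cycle. Hence all the $\theta_m$ on the cycle agree up to additive constants. For consecutive $i,j$, being unlinked gives $\partial_{v_i}\partial_{v_j}K=\theta_i\theta_jK$, which is integrable by A1. Therefore

$$\partial_{v_i}\partial_{v_j}\log q(z)=\operatorname{Cov}(\theta_i,\theta_j\mid z)=\operatorname{Var}(\theta_i\mid z)\ge0.\qquad∎$$

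Now consider $F=f+g\circ\Phi$, where A3 holds with $f$ in place of $\log q$. A **lift** of $\tau\in E_b$ is a vector $v$ based at some $z_m\in D_m$, with $m\in I_b$, that is private for $f$ and satisfies $d\varphi_mv=\tau$.

Let $v,v'$ be lifts of the same $\tau$ in different modalities $m,l$. At every $z$ containing their base points,

$$\partial_vF-\partial_{v'}F=\partial_vf-\partial_{v'}f,\qquad\partial_v\partial_{v'}F=D^2g(\Phi(z))[\tau,\tau].\tag{3}$$

The first expression does not depend on the modalities other than $m$ and $l$.

*Proof of Theorem 1.* Suppose that $I$ is not a union of two cliques. The complement of $\mathcal G$ restricted to $I$ is not bipartite, so it contains an odd cycle. If a model without selection matched the cohort, Lemmas 1 and 2 would make $F=\log p$ positive on $I$.

Take $\tau\in E_b$ and $z\in\prod_mD_m$. By (3), lifts of $\tau$ form an interchangeable family, so $D^2g(\Phi(z))[\tau,\tau]\ge0$. These points $\Phi(z)$ are dense in $\mathbb R^k$. Thus $\log w_b$ is convex on $\mathbb R^{k_b}$. It is also bounded above, so it is constant, a contradiction.

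Conversely, partition $I$ into two nonempty cliques $I'$ and $I''$. Let $\gamma$ and $G$ be the standard normal density and distribution function. Take independent standard normal scalars $z_m$, observed without noise. Put $a=\sum_{I'}z_m$ and $a'=\sum_{I''}z_m$, and select with probability $G((a+a')/\sqrt2)$. This model satisfies A1–A3 and has $\alpha=1/2$. Since

$$\int\gamma(s-a)\,G(s+a')\,ds=G\big((a+a')/\sqrt2\big),$$

it is matched by the unselected model

$$\hat K(z,s)=2\,\gamma(s-a)\,G(s+a')\prod_m\gamma(z_m).$$

All links of this model lie within $I'$ or within $I''$. Modalities in $I'$ are injective by uniqueness of two-sided Laplace transforms.

For a modality in $I''$, suppose that $\int\psi(s)\gamma(s-a)G(s+a')\,ds$ converges absolutely and vanishes for all $a'$. The ratio $\gamma(y)/G(y+1)$ is bounded, so we may differentiate in $a'$. This replaces $G$ by $\gamma$, and the same uniqueness theorem gives $\psi=0$. ∎

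### A2.3 Proof of Theorem 2

**Lemma 3 (Separation).** *Suppose that*
$$F=f+g\circ\Phi=\hat f+\hat g\circ\hat\Phi,$$
*where $f,\hat f$ are $C^2$. Assume that both selection mechanisms are smooth, satisfy A5, and read at least three modalities in every stage. Assume that they satisfy A3 with $f$ and $\hat f$, respectively, in place of the log population density. Finally, assume that $\hat f$ is positive on every $I_b$ and that $f$ is positive on every $\hat I_b$.*

*Then $\varphi_m=C\hat\varphi_m+c_m$ for an invertible matrix $C$, and $\hat g\circ\hat\Phi-g\circ\Phi$ is an affine function of $\Phi$.*

*Proof.* Write $H=D^2g(\Phi(z))$ and $T=D^3g(\Phi(z))$, and define $\hat H,\hat T$ likewise. Every stage reads at least three modalities and each $\varphi_m$ is onto $V_m$. This gives the following range property.

**(R)** With any two modalities fixed, $\Phi$ still takes every value in $\mathbb R^k$. The same holds for $\hat\Phi$ and $\mathbb R^{\hat k}$.

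*Step 1: lifts move the other score linearly.* Let $v,v'$ be lifts of $\tau\in E_b$ in modalities $m\ne l$. Put $\delta=d\hat\varphi_mv-d\hat\varphi_lv'$. By (3), the quantity

$$\partial_vF-\partial_{v'}F=\partial_v\hat f-\partial_{v'}\hat f+D\hat g(\hat\Phi)[\delta]\tag{4}$$

does not depend on the other modalities.

Take $j\notin\{m,l\}$ and $z_j\in\hat D_j$. Differentiate (4) along a vector that is private for $\hat f$ at $z_j$. The terms involving $\hat f$ vanish, so $\hat H[\delta,\hat\tau]=0$ for all $\hat\tau\in\hat V_j$. By continuity, this holds for all values of the modalities other than $m,l$.

These spaces $\hat V_j$ span $\mathbb R^{\hat k}$. By (R), $D^2\hat g[\delta,\cdot]$ vanishes everywhere. Thus $\delta\in\hat\Gamma=\{0\}$.

Two lifts in the same modality can both be compared with a lift in another modality. Hence $d\hat\varphi_mv$ depends only on $\tau$. Private vectors at a point form a vector space, so this dependence is linear on $E_b$. Extending over the blocks gives a constant matrix $B$ with

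$$d\hat\varphi_mv=B\tau\quad\text{for every lift }v\text{ of }\tau.$$

By symmetry, there is a constant matrix $C$ with $d\varphi_m\hat v=C\hat\tau$ for every lift $\hat v$ of $\hat\tau$ in the second model. Put $\Pi=CB$.

*Step 2: an identity between the Hessians.* Take a lift $v$ of $\tau$ in the first model and a lift $\hat v$ of $\hat\tau$ in the second. Choose them in different modalities, which is possible because every stage reads at least three. The operator $\partial_v\partial_{\hat v}$ annihilates both $f$ and $\hat f$ at their base points. Applying it to $F$ gives

$$H[\tau,C\hat\tau]=\hat H[B\tau,\hat\tau].\tag{5}$$

By continuity and bilinearity, (5) holds for all $z$, $\tau\in\mathbb R^k$ and $\hat\tau\in\mathbb R^{\hat k}$.

Differentiate (5) along an arbitrary vector $v$ in any modality $m$:

$$T[d\varphi_mv,\tau,C\hat\tau]=\hat T[d\hat\varphi_mv,B\tau,\hat\tau].\tag{6}$$

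Taking $v$ to be a lift in either model gives

$$T[\rho,\tau,C\hat\tau]=\hat T[B\rho,B\tau,\hat\tau],\qquad T[C\hat\rho,\tau,C\hat\tau]=\hat T[\hat\rho,B\tau,\hat\tau].\tag{7}$$

These identities again extend to all points and all vectors.

*Step 3: $\Pi$ is a projection that respects the stages.* By (5), $H[\tau,\Pi\sigma]=\hat H[B\tau,B\sigma]$, which is symmetric in $\tau$ and $\sigma$. Since $\Phi$ is onto,

$$D^2g(t)[\tau,\Pi\sigma]=D^2g(t)[\Pi\tau,\sigma]\quad\text{for all }t.$$

Differentiating shows that $\Pi$ can be moved between any two arguments of $T$.

Set $\hat\rho=B\rho$ and $\hat\tau=B\sigma$ in (7), and subtract the two identities. This gives $T[\rho-\Pi\rho,\tau,\Pi\sigma]=0$, and hence $T[(\Pi-\Pi^2)\rho,\tau,\sigma]=0$ everywhere. By A5, $\Pi^2=\Pi$.

Let $P_b$ be the coordinate projection onto $E_b$. Since $g$ is a sum over stages, $P_b$ can also be moved between arguments of $T$. Therefore

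$$T[\Pi P_b\rho,\tau,\sigma]=T[\rho,\Pi\tau,P_b\sigma]=T[P_b\Pi\rho,\tau,\sigma].$$

By A5, $\Pi P_b=P_b\Pi$. Thus $\ker\Pi$ is the direct sum of its intersections with the blocks $E_b$.

*Step 4: $\Pi$ is the identity.* Let $\tau\in E_b\cap\ker\Pi$. At $z\in\prod_mD_m$, choose lifts $v_m$ of $\tau$ for all $m\in I_b$. By (4) with $\delta=0$, they are interchangeable for $\hat f$. Positivity of $\hat f$, together with (3) and (5), gives a pair $i\ne j$ with

$$0\le\partial_{v_i}\partial_{v_j}\hat f=H[\tau,\tau]-\hat H[B\tau,B\tau]=H[\tau,\tau]-H[\tau,\Pi\tau]=H[\tau,\tau].$$

By density, $g$ is convex along every line in direction $\tau$. Since $g\le0$, it is constant along these lines. Hence $\tau\in\Gamma=\{0\}$.

So $\Pi$ is an injective projection, which means that $CB$ is the identity. By symmetry, so is $BC$.

*Step 5: integration.* Subtract the second identity in (7), with $\hat\rho=d\hat\varphi_mv$, from (6). Since $C$ is invertible,

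$$T[d\varphi_mv-C\,d\hat\varphi_mv,\ \cdot\ ,\ \cdot\ ]=0.$$

Keep $z_m$ and $v$ fixed and vary the other modalities. By (R) and A5, $d\varphi_m=C\,d\hat\varphi_m$. Thus $\varphi_m=C\hat\varphi_m+c_m$.

With $c_0=\sum_mc_m$, identity (5) becomes

$$D^2\hat g(\hat t)=C^\top D^2g(C\hat t+c_0)\,C\quad\text{for all }\hat t.$$

Hence $\hat g(\hat t)-g(C\hat t+c_0)$ is affine. ∎

*Proof of Theorem 2.* By Lemma 1, $\hat p=p$. Apply Lemma 3 to $F=\log p$, with $f=\log(q/\alpha)$ and $\hat f=\log(\hat q/\hat\alpha)$. Every set in $\mathcal I$ has at least three members, and Lemma 2 makes both functions positive on it. This proves the statements about the scores and the selection probabilities. The formula for $\hat q$ follows from (2). ∎

### A2.4 Proof of Theorem 3

We first check A5. If $\tau\in\Gamma$, then $g(t+\tau)-g(t)$ is affine in $t$. It tends to zero along every ray $t+r(1,\dots,1)$, so it vanishes identically. Hence $w(n\tau)=w(0)>0$ for all integers $n$. If some $\tau_i\ne0$, then $w(n\tau)\to0$ as $n\tau_i\to-\infty$. Thus $\tau=0$.

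Theorem 2 now gives $\hat k=k$. If $k=0$, neither model has selection and the result is immediate. Otherwise,

$$\hat w(\hat t)=w(t)\,e^{\lambda\cdot t+c},\qquad t=C\hat t+c_0.$$

Choose $y$ with positive entries such that $\hat y=C^{-1}y$ has no zero entry. Such vectors are dense in the positive orthant. As $r\to\infty$,

$$\hat w(\hat t+r\hat y)=(1+o(1))\,e^{\lambda\cdot t+c+r\lambda\cdot y}.$$

If some $\hat y_i$ were negative, the light-tail condition would make the left side decay faster than every exponential. Hence all entries of $\hat y$ are positive, and the left side tends to one. This forces $\lambda\cdot y=0$ and $\lambda\cdot t+c=0$. Since $t$ is arbitrary, $\lambda=0$ and $c=0$.

The selection probabilities therefore agree. By (2), so do the population densities and the selection rates.

We have also shown that $C^{-1}$ maps the closed positive orthant into itself. By symmetry, so does $C$. Thus $C$ permutes the extreme rays of the orthant, which gives its stated form. ∎

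### A2.5 Proof of Theorem 4

The maps in Lemma 1 depend only on the channels, so one change of coordinates aligns both cohorts. The population cancels in their density ratio:

$$F=\log\frac{p^{(1)}}{p^{(2)}}=f+g^{(1)}\circ\Phi^{(1)},\qquad f=\text{const}-g^{(2)}\circ\Phi^{(2)}.$$

Vectors in $\ker d\varphi^{(2)}_m$ are private for $f$. By condition ii, $d\varphi^{(1)}_m$ maps this kernel onto $\mathbb R^{k_1}$ on a dense set. Hence A3 holds for $f$.

We next show that $f$ is positive on $\{1,\dots,M\}$. Let $(v_m)$ be interchangeable, and put $y_m=d\varphi^{(2)}_mv_m$. As $z_3$ varies, $\Phi^{(2)}$ covers $\mathbb R^{k_2}$. So $Dg^{(2)}[y_1-y_2]$ is constant, and A5 gives $y_1=y_2$. By concavity,

$$\partial_{v_1}\partial_{v_2}f=-D^2g^{(2)}[y_1,y_1]\ge0.$$

The same arguments apply to the second model. Apply Lemma 3, and then apply it again with the cohorts exchanged:

$$\hat g^{(a)}\circ\hat\Phi^{(a)}=g^{(a)}\circ\Phi^{(a)}+\lambda_a\cdot\Phi^{(a)}+\text{const},\qquad a=1,2.$$

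Both models give the same $F$, so $\lambda_1\cdot\Phi^{(1)}-\lambda_2\cdot\Phi^{(2)}$ is constant. The joint rank condition forces $\lambda_1=\lambda_2=0$. Hence $\hat q\propto q$, and normalization gives $\hat q=q$. ∎

### A2.6 Proof of Proposition 1

All measurements are noiseless, and $\mathcal I=\{\{1,2,3\}\}$. Except in (d), the first population is $q=\prod_{m=1}^3\gamma(z_m)$ with constant $s$. The score is $t=z_1+z_2+z_3$ unless stated otherwise.

**(a) Injectivity.** Take $w=G(t/\sqrt3)$. The cohort is matched without selection by
$$\hat K=2q(z)\,\gamma(s_1-z_1)\,\gamma(s_2-z_2)\,G(s_1+s_2+z_3).$$
This model has no links, and $\hat k=0\ne k$.

**(b) Private directions.** Take $w=G(t)$. In the second model, let $s\in\{0,1\}$, $\hat K\propto q\,e^{-st}$ and $\hat w=G(t)/(1+e^{-t})$. The cohorts match, and the second model satisfies every other requirement. Its population modalities are dependent, while those of $q$ are independent.

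**(c) Full range.** Take $t=\sum_m\tanh z_m$. Let $w=\cosh t/(2\cosh3)$ on $[-3,3]$, extended smoothly with values in $(0,1]$. The cohort is matched without selection by $\hat K\propto q\,e^{st}$, with $s\in\{-1,1\}$. Every modality of this model is injective.

**(d) Gaussian selection.** Let $z_m=(a_m,u_m)\in\mathbb R^2$. For real $r$, put
$$A_r=\sum_m(a_m\cosh r+u_m\sinh r),\qquad U_r=\sum_m(a_m\sinh r+u_m\cosh r).$$
Take $\mu$ to be the standard normal law, and let
$$K_r\propto\exp\big(-|z|^2/2+\sqrt\varepsilon\,sA_r\big),\qquad w=\exp(-\varepsilon U_r^2/2),$$
where $0<3\varepsilon\cosh2r<1$. Then $q_r\propto\exp(-|z|^2/2+\varepsilon A_r^2/2)$.

Every modality is injective. The direction $(-\sinh r,\cosh r)$ is private and changes the score at unit rate. Since $A_r^2-U_r^2$ does not depend on $r$, all these models match. However, $\partial_{u_1}\partial_{u_2}\log q_r=\varepsilon\sinh^2r$ does depend on $r$.

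**(e) Tails.** Take the logistic function $w(t)=1/(1+e^{-t})$. Since $w(-t)=e^{-t}w(t)$, the same cohort arises from the population $\hat q\propto q\,e^{t}$ with score $-t$ and the same function $w$. Both models satisfy every hypothesis of Theorem 3 except light tails, and $\hat q\ne q$. ∎
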